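# Sharp Lower Bounds for Feasible Descent Methods That Do Not Bend the Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible SQP method of Panier and Tits searches along an arc in order to avoid the Maratos effect. We determine what is lost, near a regular solution, when feasible iterates with nonincreasing objective values must instead be joined by straight descent steps. The directions are otherwise arbitrary. Let $\kappa$ measure the concavity of the objective on the tangent space, relative to the reduced Hessian of the Lagrangian. If the Hessian of the objective is negative semidefinite on that space, the best error reduction that $N$ steps can guarantee from all nearby feasible points is exactly $\max\{0,(\kappa-N)/(\kappa+N)\}$. For general regular problems we find the asymptotically exact number of steps needed for a superlinear reduction. When one constraint is active and the concavity exceeds an explicit threshold in every tangent direction, the loss is permanent for all methods that go at least a fixed fraction of the way to the boundary: from nearby boundary points they converge at best linearly. The threshold and the rate are both sharp.

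**Key words.** feasible directions, successive quadratic programming, Maratos effect, lower bounds

**AMS(MOS) subject classifications.** 90C30, 65K10

## 1. Introduction

Consider the problem

$$(\mathrm P)\qquad \min f(x)\quad\text{s.t. } x\in X=\{x\in\mathbb R^n : g_j(x)\le 0,\ j=1,\dots,m\}.$$

A method of feasible directions [12] replaces its iterate $x\in X$ by a point $y=x+td$, where $d$ is a descent direction. Whatever the rules for $d$ and $t$,

$$y\in X,\qquad f(y)\le f(x),\tag{1.1}$$

$$\langle\nabla f(x),y-x\rangle\le 0.\tag{1.2}$$

Panier and Tits [10] showed that (1.1) is compatible with two-step superlinear convergence. Their Algorithm A tilts the successive quadratic programming (SQP) direction into $X$, adapting an idea of Herskovits [5]. To avoid the truncation of steps discovered by Maratos [8], it then searches along an arc $x+td+t^2\tilde d$, as do Mayne and Polak [9]. The correction $\tilde d$ costs an additional evaluation of the constraints, and it gives up (1.2).

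Later work retained the arc [11], relaxed monotonicity [2], or put constraint curvature into the subproblem; see [4] for convex problems and [3] for a feasible method. The usual examples of the Maratos effect show that a particular direction fails. They leave open whether a better direction, perhaps computed from higher derivatives, could replace the arc. This paper gives bounds that hold for every choice of direction.

The obstruction can be seen on the problem

$$(\mathrm E)\qquad \min\ \xi_2-\kappa\xi_1^2\quad\text{s.t. } (\kappa+1)\xi_1^2-\xi_2\le0,$$

where $\kappa>0$. The solution is the origin, and $f=s+\xi_1^2$, where $s$ is the slack in the constraint. By (1.2), a step that changes $\xi_1$ by $h$ must lower $f$ by at least $\kappa h^2$. At a boundary point only $\xi_1^2$ is available. Since $N$ steps to the origin use up at least $\kappa\xi_1^2/N$, we need $N\ge\kappa$, however close to the solution we start. A method can speed up only by accumulating slack, and the usual line searches keep spending it.

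We turn these observations into three results about regular solutions.

1. If $\nabla^2f$ is negative semidefinite on the tangent space, a superlinear reduction of the error from all nearby feasible points takes exactly $\max\{1,\lceil\kappa\rceil\}$ steps. Here $\kappa$ is the curvature ratio defined in (2.1).
2. In general, the number of steps is asymptotically $\kappa\Phi(\kappa\sigma)$ when $\kappa$ and $\kappa/\sigma$ are large. Here $\sigma$ measures the positive curvature of $f$, and $\Phi$ is explicit. This count passes from $\kappa$ to $\frac\pi4\sqrt{\kappa/\sigma}$, and the gain is obtained by zigzagging.
3. Suppose that one constraint is active and that the curvature ratio exceeds a threshold $\kappa_c(\beta)$ in every tangent direction. Then steps that go at least a fraction $\beta$ of the way to the boundary converge at best linearly from nearby boundary points. In particular, no Newton-like descent direction makes the line search of [10] superlinear there once $\tilde d$ is removed.

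Counting segments, regardless of how they are computed, is an established source of lower bounds. Jarre [6] did so for descent paths of an unconstrained function, and Allamigeon et al. [1] for interior point methods. Those bounds come from the global winding of a path, whereas ours persist in every neighborhood of a regular solution. That concavity bounds the sum of the squared steps is familiar from convergence proofs; see, e.g., [7]. A concave objective is also used in [13] to prove an $\Omega(\varepsilon^{-2})$ bound on the number of projections, with a hidden feasible set in high dimension. Here nothing is hidden from the method, and two variables suffice for the first and third results.

The class of methods is defined in §2. Arbitrary steplengths are treated in §3, and the bound on the rate of convergence is proved in §4. In §5 we show how to replace an arc of Algorithm A by $\lfloor\kappa\rfloor+1$ straight steps, and we give examples.

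## 2. The class of methods

Let $x^*$ be a Kuhn–Tucker point of (P), with multipliers $\mu_j$ and active set $I$. We normalize $x^*=0$ and $f(x^*)=0$, and write

$$s(x)=-\sum_{j\in I}\mu_jg_j(x),\qquad L=f-s,\qquad W=\nabla^2L(0).$$

Let $P$ be the orthogonal projection on $\mathcal T=\{u:\langle\nabla g_j(0),u\rangle=0,\ j\in I\}$. We assume throughout that $x^*$ is *regular*, in the following sense.

**H1.** The functions $f$ and $g_j$ are twice continuously differentiable.

**H2.** The vectors $\nabla g_j(0)$, $j\in I$, are linearly independent, and $1\le|I|<n$.

**H3.** $\mu_j>0$ for $j\in I$, and $W$ is positive definite on $\mathcal T$.

The Euclidean norm is denoted by $|\cdot|$. On $\mathcal T$ we use the inner product $(u,v)=\frac12u^TWv$ and its norm $\|\cdot\|$. We set $Q(u)=-\frac12u^T\nabla^2f(0)u$ and

$$\kappa=\max\Big\{0,\max_{\|u\|=1}Q(u)\Big\},\qquad \kappa_0=\min_{\|u\|=1}Q(u),\qquad \sigma=\max\{0,-\kappa_0\}.\tag{2.1}$$

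When $\kappa>0$, $e_1$ denotes a unit eigenvector of $Q$ for the eigenvalue $\kappa$, relative to $(\cdot,\cdot)$.

Our arguments magnify a neighborhood of $x^*$. Let $\eta$ run through a sequence of positive numbers tending to zero. We say that a corresponding sequence of points $x$, feasible or not, has *type* $(u,F)$ if

$$Px/\sqrt\eta\to u,\qquad x-Px=O(\eta),\qquad f(x)/\eta\to F.$$

**LEMMA 2.1.**

(i) *There is a closed ball $U$ centered at $0$, in which the inactive constraints hold strictly, such that $|x|^2$, $|x-Px|$ and $|g_j(x)|$, $j\in I$, are at most a constant times $f(x)$ on $X\cap U$. Hence points of $X\cap U$ with $f(x)=O(\eta)$ have a type along a subsequence.*

(ii) *Let $x$ and $y$ have types $(u,F)$ and $(u+h,F')$. Then*

$$s(x)/\eta\to F-\|u\|^2,\qquad \langle\nabla f(x),y-x\rangle/\eta\to F'-F+Q(h).\tag{2.2}$$

*For each real $t$, the point $x+t(y-x)$ has type*

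$$\big(u+th,\ (1-t)F+tF'+t(1-t)Q(h)\big).\tag{2.3}$$

(iii) *If $F\ge\|u\|^2$, there are feasible points of type $(u,F)$. If equality holds, they can be chosen with $g_j=0$ for all $j\in I$.*

*Proof.* By H2, $|x-Px|=O(\sum_I|g_j(x)|+|x|^2)$. On $X$, H3 gives $\sum_I|g_j|=O(s)$. Since $f=s+\frac12x^TWx+o(|x|^2)$, we obtain

$$f(x)=(1+o(1))\big(s(x)+\|Px\|^2\big)\qquad(x\in X,\ x\to0),\tag{2.4}$$

and (i) follows. Part (ii) follows from the second order expansions of $L$ and $f$. For (iii), note that $x\mapsto(Px,(g_j(x))_{j\in I})$ is a local diffeomorphism, and prescribe $Px=\sqrt\eta\,u$ and $g_j(x)=-\eta(F-\|u\|^2)/\sum_I\mu_i$. □

A *straight step* is a pair of points $x,y\in X\cap U$ satisfying (1.1) and (1.2). No restriction is placed on how $y$ is found. The ball $U$ only excludes jumps to a distant part of the level set. If $X$ is compact and $x^*$ is the unique global minimizer, no such jump is possible near $x^*$.

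The best reduction that $N$ straight steps can guarantee is

$$q_N=\limsup_{x_0\to0,\ x_0\in X\setminus\{0\}}\ \inf\ \sqrt{f(x_N)/f(x_0)},$$

where the infimum is over all sequences $x_0,\dots,x_N$ of straight steps. By (2.4), $\sqrt f$ is asymptotic to the error $\|Px\|$ when the active constraints bind. Let $N^*$ be the least $N$ with $q_N=0$.

## 3. Number of steps

A *model sequence* is a finite sequence of pairs $(u_k,F_k)\in\mathcal T\times\mathbb R$ with $F_0=1$ and

$$F_k\ge\|u_k\|^2,\qquad F_{k+1}\le F_k,\qquad F_k-F_{k+1}\ge Q(u_{k+1}-u_k).\tag{3.1}$$

We call it *strict* if the last inequality is strict at each step. In a strict sequence, only the final $F_k$ can vanish.

**PROPOSITION 3.1.**

(i) *If $x_0$ has type $(u_0,1)$ and $x_0,\dots,x_N$ are joined by straight steps, then, along a subsequence, their types form a model sequence.*

(ii) *Suppose that for each $u_0$ with $\|u_0\|\le1$ there is a strict model sequence of at most $N$ steps that starts at $(u_0,1)$ and ends with $F\le q^2$. Then $q_N\le q$.*

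*Proof.* Part (i) is immediate from Lemma 2.1.

For (ii), let $x_0\to0$ realize the upper limit defining $q_N$, and put $\eta=f(x_0)$. Along a subsequence, $x_0$ has a type $(u_0,1)$ with $\|u_0\|\le1$. Take the given model sequence and replace $(u_k,F_k)$ by $(t^ku_k,t^{2k}F_k)$, with $t<1$ close to $1$. It remains strict, and $F_k$ now decreases strictly. Choose feasible points of these types by Lemma 2.1(iii). By (2.2), they are joined by straight steps for small $\eta$. Null steps bring the length up to $N$. □

**THEOREM 3.2.** *For all $N\ge1$,*

$$q_N\le\max\Big\{0,\frac{\kappa-N}{\kappa+N}\Big\}.\tag{3.2}$$

*If $\kappa_0\ge0$, equality holds, so that $N^*=\max\{1,\lceil\kappa\rceil\}$. In that case, for $N<\kappa$, there are boundary points $x_0\to0$ from which all sequences of $N$ straight steps satisfy*

$$\|Px_N\|\ge\Big(\frac{\kappa-N}{\kappa+N}-o(1)\Big)\|Px_0\|.$$

*Proof.* Let $q<1$ exceed the right-hand side of (3.2), and set

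$$u_k=\big(1-(1-q)k/N\big)u_0,\qquad F_k=1-(1-q^2)k/N.$$

Convexity of the square gives $F_k\ge\|u_k\|^2$. The sequence is strict because $(1-q^2)/N>\kappa(1-q)^2/N^2$. Proposition 3.1(ii) now yields (3.2).

Next let $\kappa_0\ge0$ and $N<\kappa$, and take boundary points of type $(e_1,1)$. Consider any model sequence starting at $(e_1,1)$, and put $a_k=(u_k,e_1)$. Since $Q(h)\ge\kappa(h,e_1)^2$,

$$1-a_N^2\ \ge\ 1-F_N\ \ge\ \kappa\sum_{k<N}(a_k-a_{k+1})^2\ \ge\ \frac\kappa N(1-a_N)^2.$$

Therefore $\sqrt{F_N}\ge\|u_N\|\ge a_N\ge(\kappa-N)/(\kappa+N)$. Both remaining claims follow from Proposition 3.1(i). □

When $\sigma>0$, a method can offset the concavity of $f$ by oscillating along a direction in which $f$ is convex. To measure the gain, assume $\kappa,\sigma>0$ and put

$$\varepsilon=1/\kappa,\qquad\lambda=\sqrt{\sigma/\kappa},\qquad\delta=\varepsilon+\lambda.$$

A *planar step* from $\varphi$ to $\varphi'$, both in $[0,\pi/2]$, with ratio $r\in[0,1]$, is one that satisfies

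$$(\sin\varphi-r\sin\varphi')^2\le\varepsilon(1-r^2)+\lambda^2(\cos\varphi+r\cos\varphi')^2.\tag{3.3}$$

It is *strict* if (3.3) is strict, and *terminal* if $r=0$. Define

$$v(\varphi)=\frac\varepsilon\zeta+\frac{\lambda^2\zeta}\varepsilon,\qquad\text{where }\zeta=\min\{\sin2\varphi,\ \varepsilon/\lambda\}.$$

Note that $v\ge\max\{\varepsilon,2\lambda\}\ge\delta/2$.

**LEMMA 3.3.** *Fix $\gamma\in(0,\pi/8)$ and let $\delta\to0$. The following hold uniformly in $\varphi$.*

(i) *A planar step from $\varphi\ge\gamma$ is not terminal, and it lowers $\varphi$ by at most $o(1)$.*

(ii) *For $\varphi\in[\gamma,\pi/2-\gamma]$, every planar step satisfies $\varphi-\varphi'\le(1+o(1))v(\varphi)$, and some strict step satisfies $\varphi-\varphi'=(1+o(1))v(\varphi)$.*

*Proof.* It suffices to consider $\varphi'\le\varphi$. Write $c=\sin\varphi$, $b=\cos\varphi$, $y=c-\sin\varphi'$ and $z=1-r$. The left-hand side of (3.3) is $p^2$, where $p=ry+zc$. Thus

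$$p^2\le2\varepsilon z+4\lambda^2\le2\varepsilon p/c+4\lambda^2 .$$

It follows that $p$, then $z$, and then $y$ are $O(\delta)$. This proves (i).

In case (ii), $b\ge\sin\gamma$. Hence $\varphi-\varphi'=y/b+O(\delta^2)$, and the right-hand side of (3.3) equals $(1+O(\delta))(2\varepsilon z+4\lambda^2b^2)$. For $y,z=O(\delta)$, inequality (3.3) therefore reads

$$y\le\sqrt{2\varepsilon z+4\lambda^2b^2}-cz+O(\delta^2).$$

Ignore the last term and maximize over $z\ge0$. If $2\lambda bc\le\varepsilon$, the maximum is $\varepsilon/(2c)+2\lambda^2b^2c/\varepsilon$, attained at some $z\le\varepsilon/(2c^2)$. Otherwise it is $2\lambda b$, attained at $z=0$. In both cases it equals $b\,v(\varphi)$, which is $O(\delta)$.

The maximizing $z$, together with $y=b\,v(\varphi)-C\delta^2$ for a large constant $C$, gives a strict step. Since $v\ge\delta/2$, the terms $O(\delta^2)$ are $o(v)$. □

**THEOREM 3.4.** *For $w\ge0$, let*

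$$\Phi(w)=\int_0^{\pi/2}\frac{\zeta\,d\varphi}{1+w\zeta^2},\qquad\zeta=\min\{\sin2\varphi,\ w^{-1/2}\}.$$

*As $\kappa\to\infty$ and $\sigma/\kappa\to0$,*

$$N^*=(1+o(1))\,\kappa\,\Phi(\kappa\sigma),\tag{3.4}$$

*uniformly over all problems satisfying* H1–H3. *Moreover, whenever $\kappa,\sigma>0$,*

$$N^*\le3+\frac{\pi}{4\arctan\sqrt{\sigma/\kappa}}.\tag{3.5}$$

*Proof.* Since $\Phi(0)=1$, the case $\sigma=0$ is contained in Theorem 3.2. Let $\sigma>0$, so that $\kappa\Phi(\kappa\sigma)=\int_0^{\pi/2}d\varphi/v$. This integral has exact order $1/\delta$, and an interval of length $O(\gamma)$ contributes $O(\gamma/\delta)$ to it. On compact subintervals of $(0,\pi/2)$, $\log v$ is Lipschitz, uniformly in $\varepsilon$ and $\lambda$.

*Lower bound.* If $q_N=0$, Proposition 3.1(i) gives a model sequence of $N$ steps from $(e_1,1)$ to $(0,0)$. Put $a_k=|(u_k,e_1)|$ and $b_k=(F_k-a_k^2)^{1/2}$. The component of $u_k$ orthogonal to $e_1$ has norm at most $b_k$, so

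$$F_k-F_{k+1}\ge\kappa(a_k-a_{k+1})^2-\sigma(b_k+b_{k+1})^2.$$

Write $(a_k,b_k)=\sqrt{F_k}(\sin\varphi_k,\cos\varphi_k)$ as long as $F_k>0$. The last inequality is then (3.3), with $r^2=F_{k+1}/F_k$. We thus have at most $N$ planar steps, starting from $\pi/2$ and ending with a terminal step.

Let $J(\varphi)$ be the integral of $1/v$ over $[0,\varphi]\cap[2\gamma,\pi/2-2\gamma]$. By Lemma 3.3, each step lowers $J$ by at most $1+o(1)$, and $J=0$ before the terminal step. Hence $N\ge(1-o(1))J(\pi/2)$. Letting $\gamma\to0$ gives the lower bound in (3.4).

*Upper bound.* Let $\|u_0\|\le1$, and let $e_2$ be a unit eigenvector of $Q$ for $-\sigma$. After choosing the sign of $e_2$, write $u_0=a_0e+be_2$ with $a_0,b\ge0$ and $e$ a unit vector orthogonal to $e_2$. Put $b_0=(1-a_0^2)^{1/2}$. If $b<b_0$, one strict model step leads to $(a_0e+b_0e_2,1)$. We may therefore start from $u_0=\sin\varphi_0\,e+\cos\varphi_0\,e_2$.

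Given strict planar steps with ratios $r_k$, set

$$F_{k+1}=r_k^2F_k,\qquad u_k=\sqrt{F_k}\,\big(\sin\varphi_k\,e+(-1)^k\cos\varphi_k\,e_2\big).$$

This is a strict model sequence, because $Q(\alpha_1e+\alpha_2e_2)\le\kappa\alpha_1^2-\sigma\alpha_2^2$. Substitution in (3.3) shows that the following steps are strict:

- $r=1$ and $0<\varphi-\varphi'<2\arctan\lambda$;
- $r=\sin\varphi'/\sin\varphi$ and $0<\sin^2\varphi-\sin^2\varphi'<\varepsilon$;
- $r=0$, provided that $\tan\varphi<\lambda$ or $\sin^2\varphi<\varepsilon$.

The first and third kinds, with Proposition 3.1(ii), give (3.5).

For (3.4), use these three kinds of steps in $[0,\gamma]$ and $[\pi/2-\gamma,\pi/2]$, at a cost of $O(1+\gamma/\delta)$ steps. In between, use the strict steps of Lemma 3.3(ii), each of which lowers $\int_0^\varphi 1/v$ by $1+o(1)$. Letting $\gamma\to0$ completes the proof. □

By (3.2) and (3.5), $N^*$ can be large only in the regime covered by (3.4). Since $\Phi(w)\sim\pi/(4\sqrt w)$ as $w\to\infty$, in that regime $N^*\sim\kappa$ if $\kappa\sigma\to0$, and $N^*\sim\frac\pi4\sqrt{\kappa/\sigma}$ if $\kappa\sigma\to\infty$.

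*Remark.* The lower bounds use (1.2) only through its limit (3.1). They remain valid if each step is bent by $o(|x-x^*|^2)$. Thus, when $N^*>1$, no correction of smaller order than that in [10] gives a superlinear reduction in one step from all nearby feasible points.

One might try to escape these bounds by allowing ascent directions while keeping the polygonal path in the initial level set. This gains at most a square root.

**PROPOSITION 3.5.** *Let $\kappa_0\ge0$, $\kappa>0$, $\omega=\arctan\kappa^{-1/2}$ and $N<\pi/(4\omega)$. There are boundary points $x_0\to0$ such that every polygonal path with vertices $x_0,\dots,x_N\in X\cap U$, along which $f\le f(x_0)$, satisfies $\|Px_N\|\ge(\cos2N\omega-o(1))\|Px_0\|$.*

*Proof.* Take $x_0$ of type $(e_1,1)$, pass to the types $(u_k,F_k)$ of the vertices, and put $\sin\varphi_k=|(u_k,e_1)|$. By (2.3) and $F_k\ge\sin^2\varphi_k$,

$$\kappa(\sin\varphi_k-\sin\varphi_{k+1})^2\le\inf_{0<t<1}\Big(\frac{\cos^2\varphi_k}{t}+\frac{\cos^2\varphi_{k+1}}{1-t}\Big)=(\cos\varphi_k+\cos\varphi_{k+1})^2.$$

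Hence $|\varphi_k-\varphi_{k+1}|\le2\omega$. Since $\varphi_0=\pi/2$, the claim follows. □

## 4. Rate of convergence

The bounds of §3 describe a delay. They do not prevent a sequence that has accumulated slack from converging superlinearly afterwards. We now show that common steplength rules can make the delay permanent. In this section we add the following hypothesis.

**H4.** Exactly one constraint is active at $x^*$, and $\kappa_0>0$.

For $\beta\in(0,1]$, a straight step from $x$ to $y$ is *$\beta$-long* if $x+(y-x)/\beta$ is not strictly feasible. Let $\rho_0=\sqrt{1-\beta^2}$, and define

$$\Gamma_\beta(\rho)=\frac{2\beta(\rho^2-1+\beta)}{(1-\rho)(\rho^2-\rho_0^2)}-1\quad(\rho_0<\rho<1),\qquad\kappa_c(\beta)=\inf\Gamma_\beta.$$

For $K>\kappa_c(\beta)$, let $\rho_\beta(K)$ be the largest solution of $\Gamma_\beta(\rho)=K$.

We have $\Gamma_\beta<K$ immediately to the left of $\rho_\beta(K)$. For $\beta=1$ this is clear, since $\Gamma_1(\rho)=(1+\rho)/(1-\rho)$; thus $\kappa_c(1)=1$ and $\rho_1(K)=(K-1)/(K+1)$. For $\beta<1$, the sign of $\Gamma_\beta-K$ is that of the cubic

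$$2\beta(\rho^2-1+\beta)-(K+1)(1-\rho)(\rho^2-\rho_0^2).$$

This cubic is positive at $\pm\rho_0$ and at $1$, has a root below $-\rho_0$, and is negative somewhere in $(\rho_0,1)$. It therefore has exactly two roots in $(\rho_0,1)$ and is negative between them.

**LEMMA 4.1.** *Let $x$ and $y$, of types $(u,1)$ and $(u',r^2)$ with $r\ge0$, be joined by straight steps. Put $a=\|u\|$ and $a'=\|u'\|$. Then*

$$\kappa_0(a-a')^2\le1-r^2.\tag{4.1}$$

*If the steps are $\beta$-long, then also*

$$r^2-a'^2\le(1-\beta)(1-a^2)+B(1-r^2),\qquad B=\Big(\frac1\beta-1\Big)\Big(1+\frac1{\kappa_0}\Big).\tag{4.2}$$

*Proof.* With $h=u'-u$, (3.1) gives $\kappa_0\|h\|^2\le Q(h)\le1-r^2$, which implies (4.1). By (2.2) and (2.3),

$$\frac{s(x+t(y-x))}\eta\to(1-t)(1-a^2)+t(r^2-a'^2)+t(1-t)\big(Q(h)+\|h\|^2\big).\tag{4.3}$$

Since only one constraint is active, this limit is nonpositive at $t=1/\beta$. Multiplying by $\beta$ and using $Q(h)+\|h\|^2\le(1+1/\kappa_0)(1-r^2)$ gives (4.2). □

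**THEOREM 4.2.** *Assume* H1–H4 *and $\kappa_0>\kappa_c(\beta)$, and let $0<\rho<\rho_\beta(\kappa_0)$. There are $c_*\in(\kappa_0^{-1/2},1)$ and $\eta_0>0$ such that the set*

$$S=\{x\in X\cap U:\ 0<f(x)\le\eta_0,\ \|Px\|\ge c_*\sqrt{f(x)}\}$$

*contains all boundary points $x\ne x^*$ near $x^*$ and cannot be left by a $\beta$-long step. Every infinite sequence of $\beta$-long steps starting in $S$ satisfies*

$$\liminf_{k\to\infty}|x_k-x^*|^{1/k}\ge\rho.\tag{4.4}$$

*Proof.* Increasing $\rho$ if necessary, we may assume $\rho>\rho_0$ and $\Gamma_\beta(\rho)<\kappa_0$. Define $c>0$ by $\kappa_0c^2=(1+\rho)/(1-\rho)$. Since $\kappa_0(1-c^2)=\kappa_0+1-2/(1-\rho)$, the inequality $\Gamma_\beta(\rho)<\kappa_0$ is equivalent to

$$B(1-\rho^2)<(\rho^2-1+\beta)(1-c^2).\tag{4.5}$$

In particular $\kappa_0^{-1/2}<c<1$. Choose $c_*\in(c,1)$ so that (4.5) still holds with $c_*$ in place of $c$. By (2.4), $S$ contains the boundary points $x\ne x^*$ near $x^*$.

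*Invariance.* If no $\eta_0$ works, there are $\beta$-long steps from $x$ to $y$ that leave $S$, with $\eta=f(x)\to0$. Pass to types as in Lemma 4.1, so that $a\ge c_*$. It suffices to show that $a'>rc_*$, for then $y\in S$ when $\eta$ is small.

If $r\le\rho$, (4.1) gives

$$a'\ge c_*-(1-r)\sqrt{\frac{1+r}{\kappa_0(1-r)}}\ge c_*-(1-r)c>rc_*.$$

If $r\ge\rho$, (4.2) and (4.5) give

$$r^2-a'^2\le(1-\beta)(1-c_*^2)+B(1-\rho^2)<\rho^2(1-c_*^2)\le r^2(1-c_*^2).$$

In both cases $a'>rc_*$.

*Rate.* Consider again a limit of steps from $S$, and put $t=a'/a$. We have $r\ge a'>0$. With $p=(1-\rho)/(1+\rho)$, (4.1) and $a\ge c$ give

$$2\log r\le\psi(\log t),\qquad\text{where }\psi(z)=\log\big(1-(1-e^z)^2/p\big).$$

The function $\psi$ is concave on its interval of definition. Indeed, with $\ell=1-e^z$, we have $\psi'=2\ell(1-\ell)/(p-\ell^2)$. The derivative of this expression with respect to $\ell$ has the sign of $(\ell-p)^2+p(1-p)>0$, and $\ell$ decreases with $z$.

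At $z=\log\rho$ we have $\psi=2\log\rho$ and $\psi'=2+2/\rho$. Bounding $\psi$ by this tangent yields

$$\log t\ge\log\rho+\rho\log(r/t).\tag{4.6}$$

Now let $\{x_k\}$ be a sequence of $\beta$-long steps in $S$. If $f(x_k)\not\to0$, (4.4) is trivial. Otherwise put $c_k=\|Px_k\|/\sqrt{f(x_k)}$; these numbers are bounded above and bounded away from zero. Since (4.6) holds for every subsequential limit,

$$\log\frac{\|Px_{k+1}\|}{\|Px_k\|}\ge\log\rho+\rho\log\frac{c_k}{c_{k+1}}-o(1).$$

Averaging over $k$ gives (4.4). □

The first part of the next corollary concerns the line search of [10] with $\tilde d=0$.

**COROLLARY 4.3.** *Assume* H1–H4. *Let $x_{k+1}=x_k+t_kd_k$, where $\langle\nabla f(x_k),d_k\rangle<0$.*

(i) *Let $\alpha,\beta\in(0,1)$, $\kappa_0>\kappa_c(\beta)$ and $0<\rho<\rho_\beta(\kappa_0)$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that*

$$x_k+td_k\in X,\qquad f(x_k+td_k)\le f(x_k)+\alpha t\langle\nabla f(x_k),d_k\rangle.$$

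*There is $\chi\in(0,1)$ with the following property. If $x_0\in S$ is close enough to $x^*$ and $|x_k+d_k-x^*|\le\chi|x_k-x^*|$ for all $k$, then the unit step is never accepted and* (4.4) *holds.*

(ii) *Let $\kappa_0>1$, let $t_k$ minimize $f$ on the feasible part of the ray, and suppose that the iterates stay in $U$. From every boundary point $x_0\ne x^*$ close enough to $x^*$,* (4.4) *holds with $\rho=(\kappa_0-1)/(\kappa_0+1)$.*

*Proof.* By H4, $\nabla^2f(0)$ is negative definite on $\mathcal T=\nabla f(0)^\perp$. Hence, for some $M>0$ and all $x,z$ near $0$,

$$\nabla^2f(z)-M\nabla f(x)\nabla f(x)^T\ \text{ is negative definite.}\tag{4.7}$$

(i) By (4.1), every limit of straight steps from $S$, long or not, has $a'\ge c_*-\kappa_0^{-1/2}>0$. So for some $\chi\in(0,1)$, every straight step from a point $x\in S$ near $0$ satisfies $|y|>\chi|x|$. The unit step is therefore rejected.

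Let $z$ be the last rejected trial point, and put $\theta=\langle\nabla f(x_k),z-x_k\rangle<0$. We have $|z|\le|x_k|$, and (4.7) gives $f(z)-f(x_k)\le\theta+M\theta^2/2\le\alpha\theta$. Thus $z$ was rejected for infeasibility, and the step is $\beta$-long. By Theorem 4.2, $x_{k+1}\in S$, and the argument repeats.

(ii) By (4.7), $f$ has no local minimum along a line near $0$. Every step therefore ends on the boundary and is $1$-long. By Theorem 4.2 the iterates never reach $x^*$. If they converge to $x^*$, apply that theorem to a tail of the sequence, for each $\rho<\rho_1(\kappa_0)$. Otherwise (4.4) is trivial. □

Neither the threshold nor the rate in Theorem 4.2 can be improved.

**THEOREM 4.4.** *Consider problem* (E), *for which $\kappa_0=\kappa$, and start at any feasible point near $x^*$.*

(i) *If $\kappa<\kappa_c(\beta)$, then $x^*$ can be reached by a number of $\beta$-long steps that is bounded in terms of $\kappa$ and $\beta$.*

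(ii) *If $\kappa>\kappa_c(\beta)$, some sequence of $\beta$-long steps satisfies $\limsup|x_k-x^*|^{1/k}\le\rho_\beta(\kappa)$.*

*Proof.* For (E), relations (2.2) and (4.3) are exact. The scaling $(\xi_1,\xi_2)\mapsto(t\xi_1,t^2\xi_2)$ preserves $\beta$-long steps, so a point is described by $c=|\xi_1|/\sqrt f\in[0,1]$.

If $\kappa c^2\le1$, the step to the origin is straight by (2.2) and $\beta$-long by (4.3).

For $c\in[\kappa^{-1/2},1]$, normalize $f=1$ and move along the tangent to the level curve of $f$, toward $\xi_1=0$. After $|\xi_1|$ has decreased by $h$, the slack is $1-\kappa h^2-(c-h)^2$. This has a unique positive root $H(c)\le c$, which is continuous in $c$. Take the $\beta$-long step $h=\beta H(c)$.

If $\beta=1$, this step lands on the boundary, and each later step multiplies $\xi_1$ by $(\kappa-1)/(\kappa+1)$. This settles the case $\beta=1$.

If $\beta<1$, the new value $C(c)$ of $c$ is continuous and less than $1$. At a fixed point of $C$, let $\rho^2$ be the ratio of the objective values. Then (4.1) and (4.2) hold with equality for $a=c$, $a'=\rho c$ and $r=\rho$. This means that $\kappa c^2=(1+\rho)/(1-\rho)$ and that (4.5) is an equality. Consequently $\rho>\rho_0$ and $\Gamma_\beta(\rho)=\kappa$.

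If there is no fixed point, as is the case in (i), then $c-C(c)$ has a positive minimum. After a bounded number of steps we have $\kappa c^2\le1$, and one more step reaches $x^*$.

Otherwise, let $\bar c$ be the largest fixed point; its ratio satisfies $\rho\le\rho_\beta(\kappa)$. If the values of $c$ stay above $\bar c$, they decrease to $\bar c$, and the ratios tend to $\rho$. If we reach a point $x$ with $0<c\le\bar c$, let $\bar x$ be the point with the same $\xi_1$ and with value $\bar c$. Step from $x$ to the successor of $\bar x$. Since $f(x)\ge f(\bar x)$ and $s(x)\ge s(\bar x)$, (2.2) and (4.3) show that this step is straight and $\beta$-long. All later ratios equal $\rho$. As $|x_k|=O(\sqrt{f(x_k)})$, (ii) follows. □

## 5. Implementation and examples

The sequences constructed so far use knowledge of $x^*$. We now show that $N>\kappa$ straight steps can replace an arc using only what Algorithm A already computes.

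We work under the assumptions of [10, §4]. In particular, the data are $C^3$, the iterates converge to $x^*$, and the Hessian approximations $H_k$ tend to a matrix $H^*$ with $PH^*P=PWP$. We drop the index $k$ and evaluate gradients at the iterate $x$. By [10, Propositions 4.2 and 4.8, and the proof of the latter], the following hold for large $k$, with fixed $\nu,\tau>2$ and all $j\in I$:

$$\begin{gathered}g_j(x)+\langle\nabla g_j,d^0\rangle=0,\qquad g_j(x)+\langle\nabla g_j,d\rangle=-|d^0|^\nu,\\ g_j(x+d)+\langle\nabla g_j,\tilde d\rangle=-|d^0|^\tau,\qquad\tilde d=O(|d|^2).\end{gathered}\tag{5.1}$$

Moreover, $Hd^0+\nabla f$ and $Hd+\nabla f$ lie in the span of the $\nabla g_j$, $j\in I$, and the next iterate is the feasible point $x+d+\tilde d$.

Let $v$ be the least norm solution of $\langle\nabla g_j,v\rangle=-1$, $j\in I$. We push the middle of the arc into the feasible set:

$$x(t)=x+td+t^2\tilde d-t(1-t)\frac{\langle\nabla f,d\rangle}{2\langle\nabla f,v\rangle}\,v.$$

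**PROPOSITION 5.1.** *Under these assumptions, let $N>\kappa$. For large $k$, the points $x(i/N)$, $i=0,\dots,N$, lead from one iterate of Algorithm* A *to the next by straight steps, with strict descent in* (1.1) *and* (1.2).

*Proof.* Put $\eta=f(x)$. It suffices to argue along a subsequence on which $x$ has a type $(u,1)$. Let $a=\|u\|$ and $p=(1+a^2)/2$.

The linear systems determining $d^0$ and $d$ are uniformly nonsingular. Since $g_j(x)=O(\eta)$ and $\nabla L(x)=Wx+o(\sqrt\eta)$, first $d^0$ and then $d$ is $O(\sqrt\eta)$. By (5.1), $d-Pd=O(\eta)$. Any limit $\bar d$ of $d/\sqrt\eta$ lies in $\mathcal T$ and satisfies $PW(\bar d+u)=0$, so $\bar d=-u$. Hence

$$\langle\nabla f,d\rangle=\langle\nabla L,d\rangle-s(x)+o(\eta)=-2p\eta+o(\eta).$$

Also $\langle\nabla f,v\rangle\to\sum_I\mu_i$. A second order expansion and (5.1) now give

$$g_j(x(t))=(1-t)g_j(x)-t(1-t)\frac{p\,\eta}{\sum_I\mu_i}+o(\eta),\qquad j\in I.$$

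Thus the intermediate points are strictly feasible. Since $f=s+L$, the point $x(t)$ has type $((1-t)u,F(t))$, where

$$F(t)=(1-t)\big(1+t(1-a^2)/2\big).$$

On $[0,1]$ we have $-F'\ge p\ge a^2$. Each step therefore lowers $F$ by at least $p/N>\kappa a^2/N^2\ge Q(u/N)$, and the claim follows from (2.2). □

The obstruction occurs in ordinary problems. Consider minimizing $-x^TAx$ subject to $|x|^2\le1$, where $A$ is symmetric with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ and $\lambda_2>0$. At a leading eigenvector,

$$\kappa=\frac{\lambda_2}{\lambda_1-\lambda_2},\qquad\kappa_0=\frac{\lambda_n}{\lambda_1-\lambda_n}.$$

For positive semidefinite $A$, a superlinear reduction thus takes exactly $\lceil\lambda_2/(\lambda_1-\lambda_2)\rceil$ straight steps in the worst case, even if the eigenvector is known.

The thresholds of §4 are moderate, as Table 1 shows.

**Table 1.** *Approximate values of the threshold.*

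| $\beta$ | 1 | 0.9 | 0.8 | 0.5 |
|---|---|---|---|---|
| $\kappa_c(\beta)$ | 1 | 5.9 | 10.4 | 43.8 |

The experiments in [10] use $\beta=0.8$. For $A=\operatorname{diag}(21,20)$ we have $\kappa_0=20$ and $\Gamma_{0.8}(0.89)<19$. On this two-variable problem, start at a boundary point near the solution and use the line search of Corollary 4.3(i). However accurately the descent directions aim at $x^*$, the unit step is never accepted, and the asymptotic convergence factor is at least $0.89$.

Two limitations should be noted. First, $\kappa$ depends on the formulation. It vanishes when $f$ is convex, and hence after the objective is moved into the constraints with an additional variable. Proposition 3.5 still applies to that reformulation if the new variable starts at $f(x_0)$ and whole segments must be feasible. If only the endpoints are tested, there is no geometric obstruction. Second, §4 assumes a single active constraint and $\kappa_0>0$. We have not determined the best rate of long steps outside that case.
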